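\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Convergence of Steepest Descent in Strong Norms for Some Analytic Problems of the Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik showed that the direction of steepest descent of an integral functional on a box can be found by quadratures, if it is taken in the $L_2$-norm of the mixed derivative $D_1 \cdots D_n u$. This norm is stronger than the energy norm, and the \L{}ojasiewicz--Simon inequality fails in it even for the Dirichlet integral. We prove a convergence theorem for nonconvex gradient descent in which this inequality is replaced by a sufficiently regular analytic reduction to finite dimensions. We apply it to coercive problems with smooth boundary data and an analytic integrand that is uniformly convex in the gradient and satisfies quadratic growth conditions. Dolgopolik's method then converges to a single critical point from every initial guess in two cases: for scalar problems on a rectangle and, with small steps, for semilinear systems on a box of any dimension. On smooth domains we prove the same for scalar problems and Sobolev gradients of every order. We also show that on such domains every bounded descent sequence in $W^{l,2}$, $l > n/2 + 1$, converges if the integrand is analytic and satisfies the strict Legendre--Hadamard condition. The critical points may be degenerate and need not be isolated.
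\end{abstract}

\section{Introduction}

We study the long-term behaviour of gradient methods for the problem
\begin{equation} \label{Problem}
  \min \: \mathcal{I}(u) = \int_{\Omega} f(x, u(x), \nabla u(x)) \, dx \quad \text{subject to} \quad
  u|_{\partial \Omega} = \overline{u}|_{\partial \Omega},
\end{equation}
where $\Omega \subset \R^n$, $n \ge 2$, is a bounded domain, $u$ takes values in $\R^d$, and $f = f(x,u,z)$. A gradient method requires an inner product, and there are good reasons to take one that is stronger than the inner product of the energy space $W^{1,2}_0$. For instance, every smooth integrand defines a smooth functional on a Sobolev space of high order, where one can use Sobolev gradients \cite{Neuberger}. Another reason was found by Dolgopolik \cite{Dolgopolik}. If $\Omega$ is a box, then the gradient with respect to the norm $\| D_1 \cdots D_n u \|_2$ is given by an explicit formula, so that no differential equation has to be solved at any step. The question of convergence is left in \cite{Dolgopolik} to the standard theory. This theory shows that the gradients tend to zero, but for a nonconvex functional it does not show that the iterates converge.

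There are two classical ways to prove convergence when critical points are not isolated. For convex functionals one uses the monotonicity of the distance to a minimizer \cite{Bruck}. For analytic functions of finitely many variables one uses the gradient inequality of \L{}ojasiewicz \cite{Lojasiewicz, AMA}. Simon \cite{Simon} extended this inequality to elliptic functionals. Its abstract versions \cite{Chill} rest on the Fredholm property of the Hessian, and it has been applied to Sobolev gradients whose order matches the order of the energy \cite{OkabeSchrader, Zhang}. In a stronger norm the range of the Hessian is not closed, and in such a situation the inequality is known to fail in general \cite{HarauxJendoubi, Rupp}. A similar absence of a spectral gap occurs for the Ricci flow on noncompact manifolds. There Deruelle and Ozuch \cite{DeruelleOzuch} recover a gradient inequality by interpolation near integrable equilibria, and use it to prove local stability. We are not aware of a convergence theorem for steepest descent in a strong norm that allows a nonconvex functional with an arbitrary analytic set of critical points.

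Our goal is to prove such a theorem. We consider steps that are bounded above and below and satisfy the usual sufficient decrease condition. We always assume that $\overline{u} \in C^{\infty}(\overline{\Omega}, \R^d)$, and we put
$$
  V = W^{1,2}_0(\Omega, \R^d), \qquad \| u \|_V = \| \nabla u \|_2, \qquad \J(u) = \mathcal{I}(\overline{u} + u).
$$
Problem \eqref{Problem} is called \emph{regular analytic} if
\begin{enumerate}
\item $f$ is real analytic near $\overline{\Omega} \times \R^d \times \R^{d \times n}$;
\item the second derivatives of $f$ in $(u,z)$ are bounded, $f_{zz}$ is uniformly positive definite, and $|f_{zx}| \le C(1 + |u| + |z|)$;
\item $\J(u) \to + \infty$ as $\| u \|_V \to \infty$.
\end{enumerate}
No convexity in $u$ is assumed. From an abstract result (Theorem~\ref{ThAbstract}) we derive the following.
\begin{itemize}
\item For a regular analytic scalar problem on a rectangle, Dolgopolik's method converges in its own norm to a critical point, whatever the initial guess (Theorem~\ref{ThPlane}).
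\item For a regular analytic problem with $f = |z|^2/2 + F(x,u)$ and arbitrary $n$ and $d$, the same method with small steps converges in $W^{1,2}$ (Theorem~\ref{ThBox}). If $n \ge 4$, the limit may lie outside the space in which the method runs.
\item On a smooth domain, steepest descent in $W^{l,2}$ converges for every regular analytic scalar problem and every $l \ge 1$. If $l > n/2 + 1$, then every bounded descent sequence converges for analytic systems satisfying the strict Legendre--Hadamard condition, with no growth conditions (Theorem~\ref{ThSmooth}).
\end{itemize}

The iterates may travel an infinite distance, so the usual finite length argument is not available. We use a Lyapunov--Schmidt reduction, as in \cite{Simon}, and treat the infinite dimensional part by the distance estimate from convex optimization. The finite dimensional part is controlled by means of a Thom stratification. The idea of following a sequence through neighbourhoods of strata whose radii are different powers of a small parameter appears, for the subgradient method in $\R^m$, in the work of Lai and Song \cite{LaiSong}.

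Section~\ref{SecInformal} describes the method and the obstacles to its analysis. The abstract theorem is proved in Section~\ref{SecAbstract} and applied to problem \eqref{Problem} in Section~\ref{SecApplications}. The Conclusion lists the cases that remain open.

\section{Why Does the Standard Analysis Fail?}
\label{SecInformal}

Let $H$ be a Hilbert space that is continuously embedded in $V$. Its norm and inner product are denoted by $\| \cdot \|$ and $\langle \cdot, \cdot \rangle$. The gradient $g(u) \in H$ is defined by $\langle g(u), h \rangle = \J'[u](h)$ for $h \in H$. We call $\{ u_k \}_{k \ge 1} \subset H$ a \emph{descent sequence} if, with $g_k = g(u_k)$,
\begin{equation} \label{Descent}
  u_{k+1} = u_k - \tau_k g_k, \qquad \tau_- \le \tau_k \le \tau_+, \qquad \J(u_{k+1}) \le \J(u_k) - \sigma \| g_k \|^2
\end{equation}
for some positive constants $\tau_{\pm}$ and $\sigma$. For a regular analytic problem $g$ is Lipschitz continuous. Hence both a small constant step and Armijo backtracking from a fixed trial step produce descent sequences.

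Let $\Omega$ be a box. To shorten the formulae we take $\Omega = (0, \pi)^n$. For a box with sides $l_i$ the frequencies $\nu_i$ below run over $(\pi / l_i) \mathbb{N}$, and only the constants change. Dolgopolik's method is \eqref{Descent} in the space $H = M^{n,2}_0(\Omega, \R^d)$, the completion of $C_0^{\infty}(\Omega, \R^d)$ in the norm $\| u \| = \| D_1 \cdots D_n u \|_2$. Let $(Tv)(x)$ be the integral of $v$ over $\prod_i (0, x_i)$, and let $L_0 \subset L_2$ consist of the functions with zero mean in each variable separately. By \cite[Theorem~3 and Corollary~1]{Dolgopolik}, $T$ maps $L_0$ isometrically onto $H$. Therefore\footnote{The adjoint operators are integrations over the intervals $(x_j, \pi)$. The factors $(-1)^n$ and $(-1)^{n-1}$ in the corresponding formula of \cite{Dolgopolik} should be omitted.}
$$
  g(u) = T \, Pr_{L_0} \Big( T^* f_u + \sum_{i=1}^n (D_i T)^* f_{z_i} \Big),
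$$
where the projector $Pr_{L_0}$ subtracts the mean in each variable in turn.

For $\nu \in \mathbb{N}^n$, where $\mathbb{N} = \{ 1, 2, \ldots \}$, let $\widehat{u}(\nu)$ be the coefficient of $u$ in the orthonormal basis $(2/\pi)^{n/2} \prod_i \sin \nu_i x_i$ of $L_2$. The products $\prod_i \cos \nu_i x_i$ form an orthogonal basis of $L_0$. Hence $H$ consists of the functions for which the first of the sums
\begin{equation} \label{Norms}
  \| u \|^2 = \sum_{\nu} P(\nu)^2 |\widehat{u}(\nu)|^2, \qquad \| u \|_V^2 = \sum_{\nu} |\nu|^2 |\widehat{u}(\nu)|^2,
  \qquad P(\nu) = \nu_1 \cdots \nu_n,
\end{equation}
is finite. The ratio $\mu(\nu) = |\nu|^2 / P(\nu)^2$ is at most $n$, but it is not bounded away from zero. The following examples show the consequences of such a mismatch of norms.

\begin{example}
Let $n = 2$, $\J(u) = \| u \|_V^2 / 2$ and $\tau_k = 1/2$. Let $u_1$ have a component of $H$-norm $1/j$ at the frequency $(2^j, 2^j)$ for each $j \in \mathbb{N}$, and no other components. Each step multiplies the $j$th component by $1 - 4^{-j}$. Thus $u_k \to 0$ in $H$, while between the steps $4^j$ and $2 \cdot 4^j$ the sequence moves by at least $c/j$. Hence $\sum_k \| u_{k+1} - u_k \| = \infty$. A \L{}ojasiewicz inequality at the origin of $H$ would make this sum finite, so no such inequality holds.
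\end{example}

\begin{example} \label{ExTorsion}
Let $d = 1$, $f = |z|^2/2 - u$ and $\overline{u} = 0$. The coefficients of the only critical point equal $c P(\nu)^{-1} |\nu|^{-2}$ if all $\nu_i$ are odd, and vanish otherwise. By \eqref{Norms} this point belongs to $H$ only for $n \le 3$.
\end{example}

\begin{example} \label{ExDiverge}
If the critical points lie outside $H$, analyticity alone does not give convergence. Let $\kappa_j = 2^{-j^2}$, let $V = \R \times \ell_2$, and define $H$ by the norm $\| (\xi, w) \|^2 = \xi^2 + \sum_j w_j^2 / \kappa_j$. Consider the polynomial
$$
  \J(\xi, w) = \frac12 \sum_{j = 1}^{\infty} \big( 1 + (\xi - (-1)^j)^2 \big) y_j^2, \qquad y_j = w_j - \sqrt{\kappa_j}.
$$
Its minimizers form a line, and its Hessian there is a Fredholm operator in $V$. Start from the origin with a small constant step $\tau$. Then
$$
  \xi_{k+1} = \xi_k - \tau \sum_j (\xi_k - (-1)^j) y_{j,k}^2 .
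$$
By induction $|\xi_k| \le 1$, and each step multiplies $y_j$ by a number from $[1 - 5 \tau \kappa_j, 1 - \tau \kappa_j]$. So we obtain a descent sequence that is relatively compact in $V$. The sum of $y_{i,k}^2$ over $1/\kappa_j \le k < 2/\kappa_j$ lies in $[c, 1]$ for $i = j$, where $c > 0$. For $i \ne j$ it is at most $C \min\{ \kappa_i / \kappa_j, \kappa_j / \kappa_i \}$, and the total of these terms tends to zero as $j \to \infty$. If $\xi_k$ had a limit $\xi_*$, then summing the recursion over this range would give $\xi_* - (-1)^j \to 0$, which is impossible.
\end{example}

Informally, in a strong norm the high frequencies relax slowly, and while they relax they push the iterates along the set of critical points. We shall show that, under suitable regularity assumptions, this push consists of a summable part and the increments of a sequence that decays like a power of $k$. We then show that perturbations of these two kinds cannot sustain a drift.

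\section{An Abstract Convergence Theorem}
\label{SecAbstract}

In this section $H \subset V$ is an arbitrary continuous embedding of Hilbert spaces, and $\J \colon H \to \R$ is continuously differentiable. The letters $c$ and $C$ denote positive constants that do not depend on $k$.

\subsection{Perturbed Sequences and Analytic Reductions}

For use in Theorem~\ref{ThBox} we allow errors in \eqref{Descent}. We call $\{ u_k \} \subset H$ a \emph{perturbed descent sequence} if $\tau_- \le \tau_k \le \tau_+$ and
\begin{equation} \label{Perturbed}
  u_{k+1} = u_k - \tau_k g_k + e_k, \quad \| e_k \| \le \varepsilon_k, \quad
  \J(u_{k+1}) \le \J(u_k) - \sigma \| g_k \|^2 + \varepsilon_k^2,
\end{equation}
where $\varepsilon_k = C_0 k^{-1-\gamma} (1 + \| u_k \|)$ for some $C_0 \ge 0$ and $\gamma > 0$.

\begin{lemma} \label{LemBasic}
If $\{ u_k \}$ is a perturbed descent sequence and $\inf_k \J(u_k) > - \infty$, then $\sum_k (\| g_k \|^2 + \varepsilon_k^2) < \infty$, $\| u_k \| \le C \sqrt{k}$, and $\J(u_k)$ converges.
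\end{lemma}

\begin{proof}
Put $Q_k = 1 + \sum_{j < k} \| g_j \|^2$. The discrete Gronwall lemma gives
$$
  1 + \| u_k \| \le C \Big( 1 + \sum_{j < k} \| g_j \| \Big) \le C \sqrt{k Q_k}.
$$
Hence $\varepsilon_k^2 \le C k^{-1-2\gamma} Q_k$. Summing the last inequality in \eqref{Perturbed} we get $Q_{k+1} \le C + C \sum_{j \le k} j^{-1-2\gamma} Q_j$. A second use of the Gronwall lemma shows that $Q_k$ is bounded. Finally, $\J(u_k) + \sum_{j \ge k} \varepsilon_j^2$ is nonincreasing and bounded below.
\end{proof}

\begin{definition}
A sequence $\{ u_k \} \subset H$ \emph{admits an analytic reduction} if there are a bounded linear map $\Pi \colon H \to \R^m$, an open set $O \subset \R^m$ and a map $U \in C^2(O, H)$ with the following properties. One has $\Pi U(\xi) = \xi$, the function $\Gamma = \J \circ U$ is real analytic, and for large $k$ the points $\xi_k = \Pi u_k$ lie in a compact subset of $O$. Moreover, with
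$$
  w_k = u_k - U(\xi_k) \in \ker \Pi, \qquad \delta_k = \| w_k \|_V^2,
$$
the following holds for large $k$:
\begin{itemize}
\item[(R1)] $c \delta_k \le \J(u_k) - \Gamma(\xi_k) \le C \delta_k$, $\ \langle g_k, w_k \rangle \ge c \delta_k$, and $|\langle g_k, h \rangle| \le C \| w_k \|_V \| h \|_V$ for $h \in \ker \Pi$;
\item[(R2)] $|U'(\xi_k)^* g_k - \nabla \Gamma(\xi_k)| \le C \delta_k$, where the adjoint is taken in $H$;
\item[(R3)] there is $\theta \in (0,1]$ such that, locally uniformly in $O$, every first or second order partial derivative $h$ of $U$ satisfies $|\langle h, w \rangle| \le C \| w \|_V^{\theta} \| w \|^{1 - \theta}$ for all $w \in H$.
\end{itemize}
\end{definition}

In the applications (R1) and (R2) express ellipticity in the weak norm, and (R3) follows from elliptic regularity. Example~\ref{ExDiverge} has these three properties with $U(\xi) = (\xi, \{ \sqrt{\kappa_j} \})$. Thus the requirement that $U$ take its values in $H$ cannot be dropped from Theorem~\ref{ThAbstract} below.

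\subsection{Gradient Steps near an Analytic Level Set}

Let $K \subset \R^m$ be a finite union of closed cubes, let $\Gamma$ be real analytic near $K$, and put $Z = K \cap \Gamma^{-1}(0)$. We need three facts from subanalytic geometry.
\begin{itemize}
\item[(a)] \emph{\L{}ojasiewicz inequalities} \cite{Lojasiewicz, BM}. There are $q > 1$ and $\epsilon_1 > 0$ such that $|\Gamma| \le C |\nabla \Gamma|^q$ at all points of $K$ with $|\Gamma| \le \epsilon_1$. If $Z \ne \emptyset$, then $\dist(\cdot, Z) \le C |\Gamma|^{q'}$ on $K$ for some $q' > 0$.
\item[(b)] \emph{Thom stratifications} \cite{KP, Loi}. For a compact subanalytic set $Y \subset K$ there is a finite stratification of $K$ into subanalytic $C^1$ manifolds such that $Y$ is a union of strata and Thom's condition holds. This condition says that if points $x_i$ of a stratum $S'$ tend to a point $y$ of a stratum $S$, and the spaces $\ker d(\Gamma|_{S'})(x_i)$ converge, then their limit contains $\ker d(\Gamma|_S)(y)$.
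\item[(c)] \emph{Polynomial boundedness} \cite{DM}. A positive function $\epsilon(\rho)$ that is definable in the structure $\R_{\mathrm{an}}$ of globally subanalytic sets satisfies $\epsilon(\rho) > \rho^N$ for some $N \ge 1$ and all small $\rho > 0$.
\end{itemize}
We set $\dist(\cdot, \emptyset) = \infty$ and $\dim \emptyset = -1$.

\begin{lemma} \label{LemThom}
For every nonempty compact subanalytic set $Y \subset Z$ there are a compact subanalytic set $Y' \subset Y$ with $\dim Y' < \dim Y$ and a number $N \ge 1$ such that, for all small $\rho > 0$,
\begin{equation} \label{Orth}
  |\nabla \Gamma(x) \cdot (y' - y)| \le \rho \, |\nabla \Gamma(x)| \, |y' - y|
\end{equation}
whenever $x \in K$, $y, y' \in Y$, $\dist(y, Y') \ge \rho$ and $|x - y|, |y' - y| \le \rho^N$.
\end{lemma}

\begin{proof}
Take the stratification from (b), and let $Y'$ be the union of the strata in $Y$ of dimension less than $\dim Y$. Then $Y'$ is compact, and near any point of $Y \setminus Y'$ the set $Y$ coincides with one stratum.

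Fix $\rho > 0$. We claim that the assertion holds with some positive radius in place of $\rho^N$. Otherwise \eqref{Orth} fails for some points $x_i, y_i, y_i'$ that tend to one point $y \in Y \setminus Y'$. In particular, $\nabla \Gamma(x_i) \ne 0$ and $y_i' \ne y_i$. The open strata are dense in $K$, and the failure of \eqref{Orth} is an open condition on $x$. So we may assume that all $x_i$ lie in one open stratum. Let $S$ be the stratum of $y$. Since $\Gamma$ vanishes on $S$, Thom's condition shows that all limit directions of $\nabla \Gamma(x_i)$ are orthogonal to $T_y S$. All limit directions of $y_i' - y_i$ belong to $T_y S$, and we reach a contradiction.

The supremum of the admissible radii in $(0,1]$ is a positive function of $\rho$ that is definable in $\R_{\mathrm{an}}$. It remains to apply (c).
\end{proof}

The next result deals with gradient steps in which the gradient is evaluated at a slightly wrong point. The error in position enters the estimate only through a power of its maximum.

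\begin{proposition} \label{PrpDrift}
Let $G$ be a Lipschitz map from $K$ to the symmetric positive definite matrices. There are $C, \beta, \epsilon_0 > 0$ with the following property. Suppose that $0 < \epsilon \le \epsilon_0$, and that finitely many points $\xi_k \in K$ and $\eta_k \in \R^m$, $a \le k \le b$, satisfy
\begin{gather}
  \eta_{k+1} - \eta_k = - \tau_k G(\xi_k)^{-1} \nabla \Gamma(\xi_k) + \zeta_k, \qquad \tau_k \ge 0, \label{Reduced} \\
  |\eta_k - \xi_k| \le \epsilon, \qquad \dist(\xi_k, Z) \le \epsilon, \qquad |\xi_{k+1} - \xi_k| \le \epsilon. \notag
\end{gather}
Then
$$
  |\xi_b - \xi_a| \le C \sum_{k=a}^{b-1} |\zeta_k| + C \epsilon^{\beta} \Big( 1 + \sum_{k=a}^{b-1} \tau_k |\nabla \Gamma(\xi_k)| \Big).
$$
\end{proposition}

\begin{proof}
Repeated use of Lemma~\ref{LemThom} gives sets $Z = Y_0 \supset Y_1 \supset \ldots \supset Y_s = \emptyset$ with $Y_{i+1} = Y_i'$ and a common exponent $N$. Put $\rho_0 = \epsilon$ and $\rho_{i+1} = \rho_i^{1/(N+2)}$, so that $\rho_s = \epsilon^{\beta}$ with $\beta = (N+2)^{-s}$. From now on $[a,b]$ denotes an arbitrary subrange of indices, and
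$$
  \Sigma(a,b) = \sum_{k=a}^{b-1} \big( |\zeta_k| + \rho_s \tau_k |\nabla \Gamma(\xi_k)| \big).
$$
We prove the following statement by induction on $i$, decreasing $\epsilon_0$ when necessary:
\begin{itemize}
\item[$(P_i)$] if $\dist(\xi_k, Y_i) > \rho_i$ for all $k \in [a,b]$, then $|\xi_b - \xi_a| \le C (\Sigma(a,b) + \rho_i^2)$.
\end{itemize}
The statement $(P_0)$ is vacuous, and $(P_s)$ implies the proposition.

Assume $(P_i)$, and work within a range on which $\dist(\xi_k, Y_{i+1}) > \rho_{i+1}$. Put $R = L \rho_i$, where $L \ge 1$ will depend only on $G$. Call $[a,b]$ an \emph{exit} if $b$ is the first index after $a$ with $|\xi_b - \xi_a| \ge R$. In this case $|\xi_k - \xi_a| \le 2R$ on $[a,b]$. We claim that every exit satisfies
\begin{equation} \label{Exit}
  \Sigma(a,b) \ge c \rho_i.
\end{equation}

Suppose that $\dist(\xi_a, Y_i) > 3 \rho_i$. Let $k \le b$ be the first index after $a$ with $|\xi_k - \xi_a| \ge \rho_i$. On $[a,k]$ the sequence stays within $2 \rho_i$ of $\xi_a$, so $(P_i)$ applies. It gives $\rho_i \le C(\Sigma(a,k) + \rho_i^2)$, and \eqref{Exit} follows. If $\dist(\xi_b, Y_i) > 3 \rho_i$, we argue in the same way, going backwards from $b$.

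In the remaining case choose $y, y' \in Y_i$ within $3 \rho_i$ of $\xi_a$ and $\xi_b$, respectively, and put $v = y' - y$. We have $\dist(y, Y_{i+1}) \ge \rho_{i+1}/2$. The points $y'$ and $\xi_k$, $k \in [a,b]$, lie within $8 L \rho_i \le (\rho_{i+1}/2)^N$ of $y$. By Lemma~\ref{LemThom},
$$
  |\nabla \Gamma(\xi_k) \cdot v| \le \rho_s |\nabla \Gamma(\xi_k)| \, |v|.
$$
Furthermore, $|G(\xi_a) G(\xi_k)^{-1} - \mathrm{Id}| \le C R \le \rho_s$. Summing \eqref{Reduced} we obtain
$$
  |G(\xi_a)(\eta_b - \eta_a) \cdot v| \le C \Sigma(a,b) |v|.
$$
Since $|\eta_b - \eta_a - v| \le 8 \rho_i$ and $G(\xi_a) v \cdot v \ge c |v|^2$, it follows that
$$
  L \rho_i \le |v| + 6 \rho_i \le C_1 (\Sigma(a,b) + \rho_i),
$$
where $C_1 \ge 1$ depends only on $G$. The choice $L = 2 C_1$ gives \eqref{Exit}.

Thus the displacement over an exit is at most $2R \le C \Sigma(a,b)$. Any range splits into consecutive exits and a remainder whose displacement is less than $R \le \rho_{i+1}^2$. Since $\Sigma$ is additive, $(P_{i+1})$ follows.
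\end{proof}

\subsection{Convergence of Descent Sequences}

\begin{theorem} \label{ThAbstract}
Let $\{ u_k \}$ be a perturbed descent sequence that admits an analytic reduction. Then $u_k$ converges strongly in $H$ to a point $u_*$ with $g(u_*) = 0$, and $\J(u_k) - \J(u_*) = o(1/k)$.
\end{theorem}

\begin{proof}
All estimates below are for large $k$. Let $K \subset O$ be a finite union of closed cubes whose interior contains the compact set in which the points $\xi_k$ lie. By (R1) the values $\J(u_k)$ are bounded below, so Lemma~\ref{LemBasic} applies. We may assume that $\J(u_k) \to 0$. Put
$$
  t_k = \sum_{j \ge k} \varepsilon_j^2, \quad E_k = \J(u_k) + t_k, \quad s_k = \| g_k \| + \varepsilon_k, \quad
  b_k = \| w_k \|_V^{\theta} \| w_k \|^{1 - \theta}.
$$
Then $E_k$ decreases to zero, and
\begin{equation} \label{Dissipation}
  \sigma \sum_{j \ge k} \| g_j \|^2 \le E_k.
\end{equation}
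Since $s_k \to 0$, the segments $[\xi_k, \xi_{k+1}]$ lie in $K$, and $|\xi_{k+1} - \xi_k| + \| w_{k+1} - w_k \| \le C s_k$. Conditions (R1) and (R2) imply that
\begin{equation} \label{TwoBounds}
  \delta_k \le C \| g_k \| \| w_k \|, \qquad |\nabla \Gamma(\xi_k)| \le C (\| g_k \| + \delta_k).
\end{equation}

\emph{Step 1: $\delta_k \to 0$.} Lemma~\ref{LemBasic} gives $\| w_k \| \le C \sqrt{k}$ and $\liminf \sqrt{k} \| g_k \| = 0$. Hence $\liminf \delta_k = 0$. The numbers $B_k = \J(u_k) - \Gamma(\xi_k)$ are comparable to $\delta_k$, and $B_{k+1} - B_k \to 0$. By (a) and \eqref{TwoBounds} there is $\epsilon_2 > 0$ such that $B_k \le \epsilon_2$ implies
$$
  |\Gamma(\xi_k)| \le C \| g_k \|^q + B_k / 2, \qquad \text{and hence} \qquad B_k \le 2 E_k + C \| g_k \|^q.
$$
The last bound tends to zero, so $B_k \le \epsilon_2$ also implies $B_{k+1} \le \epsilon_2$. Therefore both inequalities hold for all large $k$. Together with \eqref{Dissipation} they give
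\begin{equation} \label{Energy}
  |\Gamma(\xi_k)| + \delta_k \le C \sqrt{E_k}, \qquad E_k \le t_k + C \delta_k + C \| g_k \|^q.
\end{equation}

\emph{Step 2: $\{ w_k \}$ is bounded in $H$.} We have
$$
  w_{k+1} - w_k = - \tau_k g_k + e_k - \big( U(\xi_{k+1}) - U(\xi_k) \big).
$$
By (R1) and (R3),
\begin{equation} \label{Fejer}
  \| w_{k+1} \|^2 - \| w_k \|^2 \le - c \delta_k + C p_k, \qquad p_k = s_k b_k + \varepsilon_k \| w_k \| + s_k^2.
\end{equation}
Suppose that $\| w_k \| \le C k^a$ for some $a \in [0, 1/2]$, as is true for $a = 1/2$. Then $\varepsilon_k \le C k^{a-1-\gamma}$ and $t_k \le C k^{2a-1-2\gamma}$. By \eqref{TwoBounds} and \eqref{Energy}, $E_j \le t_j + C j^a \| g_j \|$. By \eqref{Dissipation}, some $j \in [k, 2k)$ satisfies $\| g_j \|^2 \le E_k / (\sigma k)$. Consequently,
$$
  E_{2k} \le E_j \le C k^{2a-1} + C k^{a - 1/2} \sqrt{E_k}.
$$
Thus the numbers $x_k = k^{1-2a} E_k$ satisfy $x_{2k} \le C + C \sqrt{x_k}$, and they are bounded along the powers of two. Since $E_k$ is monotone, $E_k \le C k^{2a-1}$. Now \eqref{Dissipation}, \eqref{Energy} and the Cauchy--Schwarz inequality give
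\begin{equation} \label{Rates}
  \sum_{j=k}^{2k-1} s_j \le C k^a, \qquad s_k + \delta_k + |\Gamma(\xi_k)| \le C k^{a - 1/2}, \qquad b_k \le C k^{a - \theta/4}.
\end{equation}
Hence $\sum_{j=k}^{2k-1} p_j \le C k^{2a - \kappa}$, where $\kappa = \min\{ \theta/4, \gamma \}$. Summing \eqref{Fejer} over dyadic ranges we find that $\| w_k \| \le C k^{a'}$ with $a' = \max\{ a - \kappa/3, 0 \}$.

After finitely many repetitions we reach $a = 0$, and from now on we use \eqref{Rates} with this value. In particular,
\begin{equation} \label{Almost}
  \sum_k s_k k^{- \alpha} < \infty \quad \text{for every } \alpha > 0.
\end{equation}
We also have $\sum_k p_k < \infty$. So \eqref{Fejer} shows that $\sum_k \delta_k < \infty$ and that $\| w_k \|$ has a limit. By \eqref{Energy}, \eqref{Rates} and \eqref{Almost}, $\sum_k E_k < \infty$. Hence $k E_k \to 0$, and $\J(u_k) = E_k - t_k = o(1/k)$.

\emph{Step 3: $\xi_k$ converges.} Since $\Pi U' = \mathrm{Id}$, the matrix $G = U'^* U'$ is positive definite. It is Lipschitz continuous on $K$. Put
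$$
  h_k = U'(\xi_k)^* w_k, \qquad \eta_k = \xi_k + G(\xi_k)^{-1} h_k.
$$
By (R3), $|h_k| \le C b_k$. Using (R2), and (R3) for the second derivatives of $U$, we obtain
\begin{align*}
  h_{k+1} - h_k &= U'(\xi_k)^* (w_{k+1} - w_k) + \big( U'(\xi_{k+1}) - U'(\xi_k) \big)^* w_{k+1} \\
  &= - \tau_k \nabla \Gamma(\xi_k) - G(\xi_k) (\xi_{k+1} - \xi_k) + O\big( \delta_k + \varepsilon_k + s_k^2 + s_k b_{k+1} \big).
\end{align*}
Moreover, $|(G(\xi_{k+1})^{-1} - G(\xi_k)^{-1}) h_{k+1}| \le C s_k b_{k+1}$. Therefore \eqref{Reduced} holds, and $\sum_k |\zeta_k| < \infty$ by Step~2.

The set $Z$ is nonempty, because $\Gamma(\xi_k) \to 0$. By \eqref{Rates} and (a), there is $\alpha > 0$ such that
$$
  |\eta_k - \xi_k| + \dist(\xi_k, Z) + |\xi_{k+1} - \xi_k| \le C k^{-\alpha}.
$$
By \eqref{TwoBounds} and \eqref{Rates}, the sums of $|\nabla \Gamma(\xi_k)|$ over dyadic ranges are bounded. Proposition~\ref{PrpDrift} now yields
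$$
  \max_{2^i \le k \le 2^{i+1}} |\xi_k - \xi_{2^i}| \le C \sum_{2^i \le k < 2^{i+1}} |\zeta_k| + C 2^{- i \alpha \beta}.
$$
The right-hand side is summable in $i$. Hence $\xi_k$ has a limit $\xi_*$.

\emph{Step 4: $w_k \to 0$ in $H$.} The sequence $w_k$ is bounded in $H$ and tends to zero in $V$, so it tends to zero weakly in $H$. Fix a large $k_0$. By the last inequality in (R1),
$$
  \Big| \Big\langle u_k - u_{k_0} - \sum_{j = k_0}^{k-1} e_j, \, w_k \Big\rangle \Big|
  = \Big| \sum_{j = k_0}^{k-1} \tau_j \langle g_j, w_k \rangle \Big|
  \le C \sum_{j = k_0}^{k-1} \sqrt{\delta_j \delta_k} \le C \sqrt{k \delta_k}.
$$
The vectors $U(\xi_k) - u_{k_0} - \sum_{j = k_0}^{k-1} e_j$ converge strongly in $H$. Hence the left-hand side equals $\| w_k \|^2 + o(1)$. Since $\sum_k \delta_k < \infty$, we have $\liminf k \delta_k = 0$, and so the limit of $\| w_k \|$ is zero. Thus $u_k \to u_* = U(\xi_*)$ in $H$, and $g(u_*) = \lim g_k = 0$.
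\end{proof}

\section{Convergence of Direct Methods}
\label{SecApplications}

\subsection{Reduction of an Integral Functional}

We return to problem \eqref{Problem} with a smooth integrand. Let $\varphi_1, \varphi_2, \ldots$ be an orthonormal basis of $L_2(\Omega, \R^d)$ consisting of Dirichlet eigenfunctions of $-\Delta$, ordered by their eigenvalues. On a box we take products of sines multiplied by coordinate vectors. Let $\Pi u \in \R^m$ be the vector of the first $m$ coefficients of $u \in V$. Denote by $\J''[u]$ the second variation and by $\mathcal{E}(u) = f_u - \operatorname{div} f_z$ the Euler--Lagrange operator, with the derivatives of $f$ evaluated along $\overline{u} + u$.

For a regular analytic problem, $\J''[u](w,w) \ge c \| w \|_V^2 - C \| w \|_2^2$ for all $u, w \in V$. We fix $m$ so large that, with a smaller $c$,
\begin{equation} \label{Coercive}
  \J''[u](w,w) \ge c \| w \|_V^2 \quad \text{for all } w \in \ker \Pi.
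\end{equation}
Then the restriction of $\J$ to each fibre $\{ u \in V \mid \Pi u = \xi \}$ is strongly convex. Its only critical point will be called the \emph{fibre minimizer}.

\begin{lemma} \label{LemIFT}
Let $X \subset V \cap C^1(\overline{\Omega})$ and $Y \subset L_2$ be continuously embedded Banach spaces with $\varphi_1, \ldots, \varphi_m \in Y$. Suppose that $\mathcal{E} \colon X \to Y$ is analytic near a point $u^0$, and that $\mathcal{E}'(u^0)$ is a Fredholm operator of index zero. Suppose also that $\J'[u^0] = 0$ on $\ker \Pi$ and that \eqref{Coercive} holds at $u^0$. Then near $\Pi u^0$ there are analytic maps $U$ into $X$ and $\lambda$ into $\R^m$ such that $U(\Pi u^0) = u^0$ and
\begin{equation} \label{FibreEq}
  \mathcal{E}(U(\xi)) = \sum_{j=1}^m \lambda_j(\xi) \varphi_j, \qquad \Pi U(\xi) = \xi.
\end{equation}
The function $\Gamma = \J \circ U$ is analytic.
\end{lemma}

\begin{proof}
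The derivative of the map $(u, \lambda) \mapsto (\mathcal{E}(u) - \sum_j \lambda_j \varphi_j, \Pi u)$ at $u = u^0$ has index zero. If $(h, \lambda)$ is in its kernel, then $\Pi h = 0$ and $\J''[u^0](h,h) = 0$, whence $h = 0$ and $\lambda = 0$. So the analytic inverse function theorem applies. By \eqref{FibreEq}, $\nabla \Gamma = \lambda$.
\end{proof}

For a regular analytic problem, \eqref{FibreEq} means that $U(\xi)$ is the fibre minimizer.

\begin{lemma} \label{LemTaylor}
Let $U \in C^1(O, V \cap C^1(\overline{\Omega}))$ satisfy \eqref{FibreEq}. Let $u \in V$ be such that $\xi = \Pi u$ lies in a fixed compact subset of $O$, and put $w = u - U(\xi)$. Suppose that on the segment $[U(\xi), u]$ inequality \eqref{Coercive} holds and the second derivatives of $f$ in $(u,z)$ are bounded, with fixed constants. Then
\begin{gather*}
  c \| w \|_V^2 \le \J(u) - \Gamma(\xi) \le C \| w \|_V^2, \qquad \J'[u](w) \ge c \| w \|_V^2, \\
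  |\J'[u](h)| \le C \| w \|_V \| h \|_V \quad (h \in \ker \Pi), \qquad
  |\J'[u](\partial_j U(\xi)) - \partial_j \Gamma(\xi)| \le C \| w \|_V^2.
\end{gather*}
\end{lemma}

\begin{proof}
We have $\J'[U(\xi)] = 0$ on $\ker \Pi$. The first three estimates follow by integrating $\J''$ along the segment. Differentiating the same identity in $\xi$ we get $\J''[U](\partial_j U, w) = 0$. Hence the last quantity to be estimated is
$$
  \J'[U + w](\partial_j U) - \J'[U](\partial_j U) - \J''[U](w, \partial_j U).
$$
The functions $U$ and $\partial_j U$ are bounded in $C^1$. So the corresponding integrand is at most $C(|w| + |\nabla w|)^2$ in absolute value. Where $|w| + |\nabla w| \le 1$ this follows from Taylor's formula, and elsewhere from the bound on the second derivatives of $f$.
\end{proof}

Thus (R1) and (R2) hold as soon as $U$ is regular enough. To check (R3) on a box we use the following consequence of \eqref{Norms} and H\"older's inequality:
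\begin{equation} \label{Interp}
  |\langle h, w \rangle| \le \Big( \sum_{\nu} P^{2 + 2\theta} |\widehat{h}|^2 \Big)^{1/2} \| w \|_2^{\theta} \| w \|^{1 - \theta}.
\end{equation}

\subsection{Scalar Problems on a Rectangle}

\begin{theorem} \label{ThPlane}
Let $n = 2$, $d = 1$, let $\Omega$ be a rectangle, and let problem \eqref{Problem} be regular analytic. Then every descent sequence in $M^{2,2}_0(\Omega)$ converges in the norm of this space to a function $u_*$ such that $\overline{u} + u_*$ solves the Euler--Lagrange equation. Moreover, $\J(u_k) - \J(u_*) = o(1/k)$.
\end{theorem}

\begin{proof}
We begin with a linear estimate, obtained by Campanato's perturbation method \cite{Campanato}. Odd periodic extension is bounded on $L_p$, and on $W^{s,2}$ for $0 \le s < 1/2$ (see \cite[Section~1.4]{Grisvard}). It follows that $\Delta$ is an isomorphism of $W^{2,p} \cap V$ onto $L_p$ for $2 \le p < \infty$, and of $W^{2+s,2} \cap V$ onto $W^{s,2}$.

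Let $a(x)$ be a bounded, uniformly positive definite symmetric matrix. The matrix $a_0 = 2a / \tr a - \mathrm{Id}$ has zero trace, and its norm is at most some $\kappa < 1$. Hence
$$
  |a_0 : \nabla^2 w|^2 \le \kappa^2 \big( (D_1^2 w - D_2^2 w)^2 + 4 (D_1 D_2 w)^2 \big).
$$
By Parseval's identity the integral of the bracket equals $\| \Delta w \|_2^2$ for $w \in W^{2,2} \cap V$. So the operator $B = a_0 : \nabla^2 \Delta^{-1}$ has norm at most $\kappa$ on $L_2$. It is bounded on $L_4$. By interpolation its norm on $L_p$ is at most $(1 + \kappa)/2$ for some $p > 2$ depending only on $\kappa$ and $\Omega$. Functions from $W^{1,p}$ with any $p > 2$ are multipliers of $L_2$ and $W^{1,2}$, and therefore of $W^{s,2}$. Thus, if $a \in W^{1,p}$, then $B$ is bounded on $W^{1/4,2}$, and by interpolation its norm on $W^{s,2}$ is less than one for small $s > 0$. Consequently, the operator $a : \nabla^2 = \frac12 (\tr a)(1 + B) \Delta$ is injective on $W^{2,2} \cap V$ and is an isomorphism
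\begin{equation} \label{Iso}
  W^{2,p} \cap V \to L_p \qquad \text{and, if } a \in W^{1,p}, \qquad W^{2+s,2} \cap V \to W^{s,2}.
\end{equation}

Now write $\mathcal{E}(u) = - f_{zz} : \nabla^2 (\overline{u} + u) + b$, where $b = f_u - f_{zu} \cdot z - \tr f_{zx}$. The function $b$ is analytic, and $|b| \le C(1 + |u| + |z|)$. Superposition with an analytic function is an analytic map on the algebra $W^{1,p}$, $p > 2$. Also, $W^{2,p}$ is compactly embedded in $C^1(\overline{\Omega})$, and $W^{2+s,2}$ is compactly embedded in $W^{2,p'}$ for some $p' > 2$. Hence $\mathcal{E}$ is analytic for both pairs of spaces in \eqref{Iso}, and $\mathcal{E}'(u)$ differs from $- f_{zz} : \nabla^2$ by a compact operator.

Fix $\xi$. For $t \in [0,1]$ let $U_t$ be the fibre minimizer for the integrand $(1-t)|z|^2/2 + t f$. We can use the same $m$ and $p$ for all $t$, and by \eqref{Coercive} the map $t \mapsto U_t$ is continuous in $V$. The set of those $t$ for which $U_t \in W^{2,p}$ contains $0$. It is open by the argument of Lemma~\ref{LemIFT}, with $t$ as an additional parameter. The multipliers $\lambda_j$ are bounded uniformly in $t$, so on this set \eqref{FibreEq} and \eqref{Iso} give
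$$
  \| U_t \|_{W^{2,p}} \le C \big( 1 + \| U_t \|_{W^{1,p}} \big) \le C \big( 1 + \| U_t \|_V \big) + \tfrac12 \| U_t \|_{W^{2,p}}.
$$
Hence the set is also closed, and the fibre minimizer $U(\xi) = U_1$ belongs to $W^{2,p}$.

Along $\overline{u} + U(\xi)$ the coefficients $f_{zz}$ and $b$ belong to $W^{1,p}$. By \eqref{FibreEq} and \eqref{Iso}, $U(\xi) \in W^{2+s,2}$ for small $s > 0$. By Lemma~\ref{LemIFT} the map $U$ is analytic near $\xi$ with values in $W^{2+s,2} \cap V$. On any ball of $\R^m$ one value of $s$ will do. Since $P \le |\nu|^2$, every $h \in W^{2+s,2} \cap V$ satisfies
$$
  \sum_{\nu} P^{2+s} |\widehat{h}|^2 \le \sum_{\nu} |\nu|^{4 + 2s} |\widehat{h}|^2 \le C \| \Delta h \|_{W^{s,2}}^2.
$$
Thus $U$ is analytic with values in $H$, and \eqref{Interp} gives (R3) with $\theta = s/2$.

A descent sequence is bounded in $V$ by coercivity, so the points $\xi_k$ are bounded. Lemma~\ref{LemTaylor} gives (R1) and (R2), and Theorem~\ref{ThAbstract} applies. Since $H$ is dense in $V$, the equality $g(u_*) = 0$ is the Euler--Lagrange equation.
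\end{proof}

\subsection{Semilinear Systems on a Box of Any Dimension}

In view of Example~\ref{ExTorsion}, we cannot apply Theorem~\ref{ThAbstract} directly when $n \ge 4$. We shall first subtract from the iterates a sequence that carries their singular behaviour at the boundary.

Let $r_i$ be the distance from $x_i$ to $\pi \mathbb{Z}$, and put $\varrho = r_1 \cdots r_n$. Denote by $\A^s$ the space of all $h \in C^{\infty}(\Omega)$ such that
$$
  |r^{\alpha} D^{\alpha} h| \le C_{\alpha} \varrho^s \quad \text{for every multi-index } \alpha.
$$
The best constants $C_{\alpha}$ are the seminorms of $\A^s$. These spaces decrease as $s$ grows, and $\A^0 \cdot \A^s \subset \A^s$. If $\Psi$ is smooth on $\overline{\Omega} \times \R^{d'}$, then $h \mapsto \Psi(\cdot, h)$ maps bounded subsets of $(\A^0)^{d'}$ to bounded subsets of $\A^0$.

\begin{lemma} \label{LemConormal}
Let $u \in W^{1,2}_0(\Omega, \R^{d'})$ be a bounded solution of $\Delta u = \Psi(x,u)$, where $\Psi$ is smooth on $\overline{\Omega} \times \R^{d'}$. Then $u \in \A^0$, with bounds that depend only on $\| u \|_{\infty}$ and on local bounds for the derivatives of $\Psi$.
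\end{lemma}

\begin{proof}
Extend $u$ to $\R^n$ so that it is odd and $2\pi$-periodic in each variable. The equation persists if $\Psi$ is extended by the corresponding reflections. Put $\Omega_{\alpha} = \{ x \in \R^n \mid r_i > 0 \text{ whenever } \alpha_i > 0 \}$. We show by induction on $|\alpha|$ that $D^{\alpha} u$ is continuous on $\Omega_{\alpha}$ and bounded there by $C r^{-\alpha}$. For $\alpha = 0$ this holds because $u$ and $\Delta u$ are bounded.

Let $x \in \Omega_{\alpha}$. Among the indices with $\alpha_i > 0$ choose one with the least $r_i(x)$, and write $D^{\alpha} = D_i D^{\beta}$. The ball with centre $x$ and radius $R = r_i(x)/2$ lies in $\Omega_{\alpha}$. On this ball each $r_j$ with $\alpha_j > 0$ is comparable to its value at $x$, and the extension of $\Psi$ is smooth in $u$ and in these variables $x_j$. By the chain rule and the induction hypothesis, both $v = D^{\beta} u$ and $\Delta v$ are bounded on the ball by $C r(x)^{-\beta}$. Hence $v \in C^1$ there, and the interior gradient estimate gives
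$$
  |D_i v(x)| \le C \big( R^{-1} \sup |v| + R \sup |\Delta v| \big) \le C r(x)^{-\alpha}. \eqno\qedhere
$$
\end{proof}

A smooth function $M$ on $[1, \infty)^n$ is said to be \emph{dominated by} a positive function $\omega$ if $|\nu^{\alpha} D^{\alpha} M| \le C_{\alpha} \omega$ for all $\alpha$. For a bounded $M$, let $\Op(M)$ be the operator on $L_2$ that multiplies $\widehat{h}(\nu)$ by $M(\nu)$. The next lemma is a product version of the classical correspondence between conormal functions and symbols.

\begin{lemma} \label{LemMultiplier}
Let $s > -2$ and $h \in L_2 \cap \A^s$. Then $|\widehat{h}| \le C P^{-1-s}$. If $M$ is bounded and dominated by $P^{-t}$, where $s + t < 1$, then $\Op(M) h \in \A^{s+t}$. Each resulting bound depends only on finitely many of the constants $C_{\alpha}$ for $h$ and $M$.
\end{lemma}

\begin{proof}
The reflections $x_i \mapsto \pi - x_i$ commute with $\Op(M)$ and preserve $|\widehat{h}|$. Using a partition of unity we may therefore assume that $h$ vanishes unless all $x_i \le 3\pi/4$. The integral that defines $\widehat{h}(\nu)$ makes sense for all real $\nu_i \ge 1$. Choose $\chi \in C_0^{\infty}(1/2, 2)$ with $\sum_{j \in \mathbb{Z}} \chi(2^j y) = 1$ for $y > 0$, and put $\psi(y) = y (1 + y)^{-N}$ with a large $N$.

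Split $h$ into the pieces $h_j = h \prod_i \chi(2^{j_i} x_i)$, $j \in \mathbb{Z}^n$. In the integral for $\nu^{\alpha} D^{\alpha} \widehat{h_j}$ the variable $x_i$ enters through the factor $(\nu_i x_i)^{\alpha_i} \sin^{(\alpha_i)}(\nu_i x_i)$. If $2^{-j_i} \nu_i \le 1$, this factor is $O(2^{-j_i} \nu_i)$. Otherwise we integrate by parts repeatedly in $x_i$, gaining $(2^{-j_i} \nu_i)^{-1}$ each time. Thus
$$
  |\nu^{\alpha} D^{\alpha} \widehat{h}(\nu)| \le C \prod_{i=1}^n \sum_{j_i \in \mathbb{Z}} 2^{-j_i (1+s)} \psi(2^{-j_i} \nu_i) \le C P^{-1-s},
$$
where we have used $s > -2$. So $M \widehat{h}$ is dominated by $P^{-1-s-t}$.

Split the sine series of $\Op(M) h$ into blocks by the factors $\prod_i \chi(2^{-l_i} \nu_i)$, $l_i \ge 0$, and apply $r^{\alpha} D^{\alpha}$ to a block. The variable $x_i$ now enters through $(r_i \nu_i)^{\alpha_i} \sin^{(\alpha_i)}(\nu_i x_i)$. If $2^{l_i} r_i \le 2$, this factor is $O(2^{l_i} r_i)$, since $\nu_i$ is an integer. Otherwise $l_i \ge 1$, and we sum by parts repeatedly in $\nu_i$. Since $\sin(x_i/2) \ge c r_i$, each summation gains $(2^{l_i} r_i)^{-1}$. As $s + t < 1$, we obtain
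$$
  |r^{\alpha} D^{\alpha} \Op(M) h| \le C \prod_{i=1}^n \sum_{l_i \ge 0} 2^{-l_i (s+t)} \psi(2^{l_i} r_i) \le C \varrho^{s+t}. \eqno\qedhere
$$
\end{proof}

\begin{theorem} \label{ThBox}
Let $\Omega \subset \R^n$ be a box, and let problem \eqref{Problem} be regular analytic with $f = |z|^2/2 + F(x,u)$, $u \in \R^d$. There is $\tau_0 > 0$, depending only on $\Omega$ and $\sup |F_{uu}|$, such that every descent sequence in $M^{n,2}_0(\Omega, \R^d)$ with $\tau_+ \le \tau_0$ converges in $W^{1,2}$ to a function $u_*$ for which $\overline{u} + u_*$ solves the Euler--Lagrange system. For $\Omega = (0,\pi)^n$ one can take $\tau_0 = (n + \sup |F_{uu}|)^{-1}$.
\end{theorem}

\begin{proof}
Put $\Phi(x,u) = F_u(x, \overline{u}(x) + u) - \Delta \overline{u}(x)$. This function is smooth, and it is Lipschitz in $u$. We omit its first argument. Then
$$
  \mathcal{E}(u) = - \Delta u + \Phi(u), \qquad g(u) = \Op(\mu) u + \Op(P^{-2}) \Phi(u) \in H \quad \text{for } u \in V.
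$$

\emph{Step 1: the fibre minimizers.} By odd reflection, $\Delta$ is an isomorphism of $W^{2,p} \cap V$ onto $L_p$ for $2 \le p < \infty$. Since $\Phi$ has linear growth, \eqref{FibreEq} and the Sobolev embedding theorem show that the fibre minimizer $U(\xi)$ belongs to $W^{2,p}$ for every such $p$. By Lemma~\ref{LemIFT} with $p > n$, the map $U$ is analytic on $\R^m$ with values in $W^{2,p} \subset C^1(\overline{\Omega})$.

Differentiate \eqref{FibreEq} in $\xi$. The vector $\{ \partial_{\xi}^{\beta} U \}_{|\beta| \le 3}$ solves a system of the form considered in Lemma~\ref{LemConormal}. So it is bounded in $\A^0$, locally uniformly in $\xi$. For $1 \le |\beta| \le 3$ the function $\Delta \partial_{\xi}^{\beta} U$ is the sum of a sine polynomial, which belongs to $\A^1$, and of products of elements of $\A^0$ with derivatives $\partial_{\xi}^{\beta'} U$, $1 \le |\beta'| \le 3$. The function $|\nu|^{-2}$ is dominated by $P^{-t}$ for $0 \le t \le 2/n$. After finitely many applications of Lemma~\ref{LemMultiplier} we find that all these derivatives are locally bounded in $\A^{7/8}$. Hence their sine coefficients are $O(P^{-15/8})$, and the sum in \eqref{Interp} with $\theta = 1/4$ is locally bounded for them.

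Put $\phi = U(0) \in \A^0$. Taylor's formula, applied to each sine coefficient, shows that $\xi \mapsto U(\xi) - \phi$ belongs to $C^2(\R^m, H)$. This map satisfies (R3), and $\Pi \phi = 0$. By Lemma~\ref{LemTaylor} it is an analytic reduction of the functional
$$
  \J_{\phi}(v) = \J(\phi + v), \qquad v \in H,
$$
along every sequence in $H$ that is bounded in $V$.

\emph{Step 2: the singular part.} Put $\gamma = 1/(2n)$ and $S_{k,j} = \prod_{i=j}^{k-1} (1 - \tau_i \mu)$. On $[1,\infty)^n$ the function $\mu$ is dominated by itself, and $P^{2/n - 2} \le \mu \le n$. Since $\tau_- \le \tau_i \le 1/n$, the $a$th derivative of $S_{k,j}$ with respect to $\mu$ is at most $C_a (k-j)^a e^{-\tau_- (k-j) \mu}$ in absolute value. By the chain rule, $S_{k,j}$ is dominated by $(1 + (k-j) \mu)^{-1-\gamma}$, uniformly in $k$ and $j$. Note that
$$
  \mu^{-1-\gamma} \le P^{2 - 1/n}, \qquad P^{-2} \mu^{-1-\gamma} = |\nu|^{-2} \mu^{-\gamma} \le |\nu|^{-1} \le P^{-1/n}.
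$$
Therefore, uniformly in $k$ and in $1 \le j < k$,
\begin{align}
  S_{k,1} \ &\text{ is dominated both by } 1 \text{ and by } k^{-1-\gamma} P^{2 - 1/n}, \label{Free} \\
  P^{-2} S_{k,j+1} \ &\text{ is dominated by } (k-j)^{-1-\gamma} |\nu|^{-1}. \label{Duhamel}
\end{align}

Let $\mathcal{Z}^s$ be the set of sequences $\{ y_k \}$ that are bounded in $\A^0$ and for which $\{ k^{1+\gamma} y_k \}$ is bounded in $\A^s$. Define $y^0 = 0$ and
\begin{equation} \label{Picard}
  y^{i+1}_k = - \Op(S_{k,1}) \phi - \sum_{j=1}^{k-1} \tau_j \Op(P^{-2} S_{k,j+1}) \big( \Phi(\phi + y^i_j) - \Phi(\phi) \big).
\end{equation}
We claim that $y^i - y^{i-1} \in \mathcal{Z}^{-2 + i/n}$ for $1 \le i \le n$. For $i = 1$ this follows from \eqref{Free} and Lemma~\ref{LemMultiplier}. Suppose that it holds up to some $i < n$. Then $\Phi(\phi + y^i_j) - \Phi(\phi + y^{i-1}_j)$ is the product of $y^i_j - y^{i-1}_j$ and a matrix that is bounded in $\A^0$. So these differences form an element of $\mathcal{Z}^{-2+i/n}$. The claim for $i + 1$ now follows from \eqref{Duhamel}, from Lemma~\ref{LemMultiplier} with $t = 0$ and $t = 1/n$, and from the inequality $\sum_{j<k} (k-j)^{-1-\gamma} j^{-1-\gamma} \le C k^{-1-\gamma}$.

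Put $y = y^n$ and $y' = y^{n-1}$. These sequences are uniformly bounded, and
\begin{equation} \label{Layer}
  |y_k| + |y'_k| \le C k^{-1-\gamma} \varrho^{-2 + 1/n}, \qquad |y_k - y'_k| \le C k^{-1-\gamma} \varrho^{-1}.
\end{equation}
In particular, $y'_k \to 0$ in $L_2$. By \eqref{Duhamel} the $V$-norm of the sum in \eqref{Picard} with $i = n - 1$ is at most $C \sum_{j<k} (k-j)^{-1-\gamma} \| y'_j \|_2$, which tends to zero. Also $\Op(S_{k,1}) \phi \to 0$ in $V$ by dominated convergence. Hence $y_k \to 0$ in $V$.

\emph{Step 3: the regular part.} By \eqref{Picard} we have $y_1 = - \phi$ and
$$
  y_{k+1} = y_k - \tau_k \Op(\mu) y_k - \tau_k \Op(P^{-2}) \big( \Phi(\phi + y'_k) - \Phi(\phi) \big).
$$
Thus the functions $v_k = u_k - y_k - \phi$ satisfy $v_1 = u_1$ and
\begin{gather*}
  v_{k+1} = v_k - \tau_k g(\phi + v_k) + e_k, \qquad e_k = - \tau_k \Op(P^{-2}) \omega_k, \\
  \omega_k = \Phi(\phi + v_k + y_k) - \Phi(\phi + v_k) - \Phi(\phi + y'_k) + \Phi(\phi).
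\end{gather*}
By induction $v_k \in H$. Since $\phi$ and $y_k$ are uniformly bounded,
$$
  |\omega_k| \le C |v_k| |y_k| + C |y_k - y'_k|.
$$
Here we use the smoothness of $\Phi$ where $|v_k| \le 1$, and its Lipschitz continuity elsewhere.

Every $h \in H$ has the form $Tv$ with $v \in L_0$. Up to sign, $h(x)$ is therefore the integral of $v$ over the box spanned by $x$ and the nearest vertex of $\Omega$. This gives $|h| \le \| h \| \varrho^{1/2}$. Using this bound for $h$ and for $v_k$, together with \eqref{Layer}, we obtain
\begin{align*}
  \| e_k \| = \tau_k \sup_{\| h \| \le 1} \int_{\Omega} \omega_k \cdot h \, dx
  &\le C k^{-1-\gamma} \int_{\Omega} \big( \| v_k \| \varrho^{-1 + 1/n} + \varrho^{-1/2} \big) dx \\
  &\le C k^{-1-\gamma} (1 + \| v_k \|).
\end{align*}
Furthermore, $|\J''[u](h,h)| \le \tau_0^{-1} \| h \|^2$ for all $u \in V$ and $h \in H$. Hence
\begin{align*}
  \J_{\phi}(v_{k+1}) - \J_{\phi}(v_k) &\le \langle g(\phi + v_k), v_{k+1} - v_k \rangle + \frac{\| v_{k+1} - v_k \|^2}{2 \tau_k} \\
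  &= - \frac{\tau_k}{2} \| g(\phi + v_k) \|^2 + \frac{\| e_k \|^2}{2 \tau_k}.
\end{align*}
So $\{ v_k \}$ is a perturbed descent sequence for $\J_{\phi}$. The functional $\J$ is coercive and bounded below. By Lemma~\ref{LemBasic} the sequence $\{ v_k \}$ is therefore bounded in $V$. By Step~1 and Theorem~\ref{ThAbstract} it converges in $H$ to some $v_*$ with $g(\phi + v_*) = 0$. Consequently, $u_k = \phi + v_k + y_k$ converges in $V$ to the critical point $\phi + v_*$.
\end{proof}

\subsection{Sobolev Gradients on Smooth Domains}

Recall that the strict Legendre--Hadamard condition means that $f_{zz}(a \otimes b, a \otimes b) > 0$ for all nonzero $a \in \R^d$ and $b \in \R^n$.

\begin{theorem} \label{ThSmooth}
Let $\Omega$ be a bounded domain of class $C^{\infty}$, let $l \ge 1$ be an integer, and let $H = W^{l,2} \cap V$ carry the standard inner product of $W^{l,2}$. Let $\{ u_k \}$ be a descent sequence in $H$. Suppose that one of the following conditions holds:
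\begin{enumerate}
\item $d = 1$ and problem \eqref{Problem} is regular analytic;
\item $l > n/2 + 1$ and $\{ u_k \}$ is bounded in $H$; the integrand $f$ is smooth, and it is analytic and satisfies the strict Legendre--Hadamard condition near the closure of the set of all points $(x, (\overline{u} + u_k)(x), \nabla (\overline{u} + u_k)(x))$.
\end{enumerate}
Then $u_k$ converges in $W^{l,2}$ to a critical point $u_*$ of $\J$, and $\J(u_k) - \J(u_*) = o(1/k)$.
\end{theorem}

\begin{proof}
Put $X = C^{l+1, 1/2}(\overline{\Omega}) \cap V$ and $Y = C^{l-1, 1/2}(\overline{\Omega})$. Let $h \in X$ and $w \in H$. One integration by parts, the trace inequality and interpolation give
$$
  |\langle h, w \rangle| \le C \| h \|_X \| w \|_{W^{l-1,2}}^{1/2} \| w \|^{1/2}
  \le C \| h \|_X \| w \|_2^{1/(2l)} \| w \|^{1 - 1/(2l)}.
$$
Hence (R3) holds for every analytic map $U$ with values in $X$. By the Schauder theory \cite{ADN}, a linear second order system with smooth coefficients that satisfies the strict Legendre--Hadamard condition defines a Fredholm operator of index zero from $X$ to $Y$.

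In the first case, the fibre minimizers are weak solutions of the uniformly elliptic scalar equation \eqref{FibreEq}, which has smooth data and standard growth. Such solutions are bounded and smooth up to the boundary \cite[Chapter~4]{LU}. The points $\xi_k$ are bounded by coercivity. So Lemmas~\ref{LemIFT} and \ref{LemTaylor} provide an analytic reduction, and Theorem~\ref{ThAbstract} applies.

In the second case, $\{ u_k \}$ is relatively compact in $C^1(\overline{\Omega})$. Let $\Lambda$ be the compact set of its limit points in this space. By Lemma~\ref{LemBasic}, $g_k \to 0$, so the elements of $\Lambda$ are critical points. They belong to $H \subset W^{2,p}$ for some $p > n$, and hence they are smooth up to the boundary \cite{ADN}. By compactness there is $\epsilon > 0$ such that $\J''[u]$ satisfies G\aa{}rding's inequality uniformly in the $\epsilon$-neighbourhood $\mathcal{N}$ of $\Lambda$ in $C^1(\overline{\Omega}) \cap V$. Choose $m$ so large that \eqref{Coercive} holds on $\mathcal{N}$. By compactness again, after increasing $m$ we can find $\kappa > 0$ such that
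$$
  u, u' \in \Lambda, \quad |\Pi u - \Pi u'| < 2 \kappa \quad \Longrightarrow \quad \| u - u' \|_{C^1} < \epsilon / 2.
$$

For each $u \in \Lambda$, Lemma~\ref{LemIFT} gives an analytic solution $U_u$ of \eqref{FibreEq} on an open ball with centre $\Pi u$. We shrink this ball so that its radius is at most $\kappa$ and $\| U_u - u \|_{C^1} < \epsilon/2$ on it. Suppose that $\xi$ lies in the balls of both $u$ and $u'$. Then $U_u(\xi)$ and $U_{u'}(\xi)$ are within $\epsilon$ of $u$ in $C^1$, and both are critical points of $\J$ on the same fibre. By \eqref{Coercive} they coincide. Thus the maps $U_u$ define one analytic map $U$ on a neighbourhood $O$ of $\Pi \Lambda$, and $U(\Pi u) = u$ on $\Lambda$.

The $C^1$-distance from $u_k$ to $\Lambda$ tends to zero. Hence for large $k$ the points $\xi_k$ lie in a compact subset of $O$, and the segments $[U(\xi_k), u_k]$ lie in $\mathcal{N}$. It remains to apply Lemma~\ref{LemTaylor} and Theorem~\ref{ThAbstract}.
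\end{proof}

\section{Conclusion}

For the analytic problems considered above, steepest descent in a norm stronger than the energy norm converges to a single critical point, although its path may have infinite length. We have not settled the following questions.
\begin{itemize}
\item On boxes of dimension $n \ge 3$ our result covers only integrands of the form $|z|^2/2 + F(x,u)$. For a general regular integrand the singularities at the vertices may prevent even the differences $U(\xi) - U(0)$ from belonging to $M^{n,2}_0$, and then the proof of Theorem~\ref{ThBox} breaks down.
\item The upper bound on the steps is used in \eqref{Fejer}. Exact line search need not respect such a bound, and it is not covered.
\item A similar mismatch of norms occurs for parabolic equations on unbounded domains, where $L_2$ is stronger than the energy norm at low frequencies. It would be interesting to know whether Proposition~\ref{PrpDrift} can replace the integrability assumptions that are used for such flows, for instance in \cite{DeruelleOzuch}.
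\end{itemize}

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.

\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. \emph{Comm. Pure Appl. Math.}, 17:35--92, 1964.

\bibitem{BM} E. Bierstone, P.D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem{Bruck} R.E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. \emph{J. Funct. Anal.}, 18:15--26, 1975.

\bibitem{Campanato} S. Campanato. Un risultato relativo ad equazioni ellittiche del secondo ordine di tipo non variazionale. \emph{Ann. Scuola Norm. Sup. Pisa}, 21:701--707, 1967.

\bibitem{Chill} R. Chill. On the \L{}ojasiewicz--Simon gradient inequality. \emph{J. Funct. Anal.}, 201:572--601, 2003.

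\bibitem{DeruelleOzuch} A. Deruelle, T. Ozuch. Dynamical (in)stability of Ricci-flat ALE metrics along the Ricci flow. arXiv:2104.10630.

\bibitem{Dolgopolik} M.V. Dolgopolik. New direct numerical methods for some multidimensional problems of the calculus of variations. \emph{Numer. Funct. Anal. Optim.}, 39:467--490, 2018.

\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{Grisvard} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, Boston, 1985.

\bibitem{HarauxJendoubi} A. Haraux, M.A. Jendoubi. The \L{}ojasiewicz gradient inequality in the infinite-dimensional Hilbert space framework. \emph{J. Funct. Anal.}, 260:2826--2842, 2011.

\bibitem{KP} K. Kurdyka, A. Parusi\'nski. $w_f$-stratification of subanalytic functions and the \L{}ojasiewicz inequality. \emph{C. R. Acad. Sci. Paris S\'er. I}, 318:129--133, 1994.

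\bibitem{LU} O.A. Ladyzhenskaya, N.N. Ural'tseva. \emph{Linear and Quasilinear Elliptic Equations}. Academic Press, New York, 1968.

\bibitem{LaiSong} L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.

\bibitem{Loi} T.L. Loi. Verdier and strict Thom stratifications in o-minimal structures. \emph{Illinois J. Math.}, 42:347--356, 1998.

\bibitem{Lojasiewicz} S. \L{}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, pages 87--89. CNRS, Paris, 1963.

\bibitem{Neuberger} J.W. Neuberger. \emph{Sobolev Gradients and Differential Equations}. Second edition. Springer, Berlin, 2010.

\bibitem{OkabeSchrader} S. Okabe, P. Schrader. Convergence of Sobolev gradient trajectories to elastica. arXiv:2107.06504.

\bibitem{Rupp} F. Rupp. On the \L{}ojasiewicz--Simon gradient inequality on submanifolds. arXiv:1907.09292.

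\bibitem{Simon} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.}, 118:525--571, 1983.

\bibitem{Zhang} Z. Zhang. Exponential convergence of Sobolev gradient descent for a class of nonlinear eigenproblems. arXiv:1912.02135.

\end{thebibliography}

\end{document}
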